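# Hinge-Loss Training at Random SNRs Yields the Optimum Detector at Any Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a deep network trained with hinge loss reaches the error probability of the optimum detector. The task is to detect antipodal signals of unknown waveform in white Gaussian noise, that is, to classify a two-component Gaussian mixture. We show that when the training signal-to-noise ratio (SNR) is exponentially distributed, the error probability of every biasless ReLU network solves an elliptic equation in the first-layer weights. Consequently, at any depth and width, every local minimizer of the error is the optimum detector, the optimum detector silenced on half of the inputs, or a coin toss. Among SNR distributions with finite moments, only the exponential guarantees this for all first-layer minimizers. We then prove that noisy stochastic gradient descent on a large-margin hinge loss, applied to all layers and started from any network correlated with the labels, comes within $\varepsilon$ of the optimum error $\mathcal Q(\sqrt{2\gamma})$ in polynomial time. The guarantee needs neither over-parameterization nor well-separated classes. A label-free augmentation extends it to data of one fixed SNR.

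**Index Terms:** deep learning, hinge loss, optimum detection, loss landscape, maximum principle, fundamental limits.

## 1 Introduction

### 1.1 Related Works

Getu, Kaddoum, and Bennis [1] study the testing error of biasless feedforward neural networks (FNNs) trained with hinge loss. They state that this error is at most $1/2$ in the limit where the penultimate layer's output diverges. Their detectors for binary phase shift keying (BPSK) stay far from the optimum in experiments, and they list a non-asymptotic theory as an open problem.

For one hidden layer of leaky ReLUs, testing guarantees that hold at every width are known for separable data [2] and for noisy halfspaces [3]. For deep networks, most guarantees keep the weights near a random initialization [4]. The strongest one that we know for Gaussian mixtures is due to Tikhomirov [5]. It covers leaky ReLU networks of fixed depth whose width is at least logarithmic in the dimension. There, stochastic gradient descent (SGD) reaches error $\varepsilon$ if the signal amplitude exceeds $C\sqrt{\ln(2/\varepsilon)}$, where $C$ depends on the depth. This matches the optimum detector up to a constant factor in SNR, and it does not apply at low SNR.

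Deep linear networks have no spurious local minima [6], whereas two-layer ReLU networks can have them even for Gaussian inputs [7]. Mousavi-Hosseini et al. [8] show that strong weight decay removes irrelevant Gaussian directions from the first layer. The work closest in spirit to ours is that of Tsikouras et al. [9], who extend this to smooth networks of any depth. They use Stein's lemma to relate second derivatives in the *biases* to first derivatives in the weights. Their argument needs trainable biases and gives no bound on the testing error. For deep biasless ReLU networks, Zhang, Saxe, and Latham [10] observe empirically that linear targets produce low-rank weights. Kumar and Haupt [11] analyze the early training of smooth homogeneous networks through the correlation between output and label.

### 1.2 Motivation and Context

The natural benchmark for a learned detector is the optimum error itself. We want to attain it with no condition on depth or width. This is difficult because the upper layers of a deep network can compute a highly irregular function, which changes during training.

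We therefore use almost nothing about those layers except positive homogeneity. The required structure comes from the training SNR. Choosing that SNR is a recognized problem in learned communication systems [12], [13], and [1] compares low, high, and mixed SNRs experimentally. We find that one particular mixture, the SNR distribution of Rayleigh fading, gives every architecture a maximum principle.

### 1.3 Contributions

1. We determine the testing error at every local minimizer of the error probability, for every depth and width. We also show that this property characterizes the exponential SNR distribution (Theorem 1).
2. For an arbitrary architecture that normalizes its first layer's output, we show that every nontrivial local minimizer of the Tanh hinge loss is the optimum detector. The same holds for noisy halfspaces under any nonincreasing convex loss (Theorem 2).
3. We prove that noisy SGD attains the optimum error, up to $\varepsilon$, with polynomially many samples and steps (Theorem 3). This covers He initialization and data of any fixed SNR (Corollary 1).

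The elliptic equation is the extension equation of Caffarelli and Silvestre [14]. The training analysis uses known tools for Langevin algorithms: time-averaged Fisher information [15], stability under uniform perturbations of the objective [16], Girsanov comparison [17], and Gaussian smoothing [18]. The new ingredients are the link between that equation and the network's error, and the two inequalities of Lemma 3.

Section 2 describes the model and Section 3 poses the problems. Sections 4 and 5 state the results, and Section 6 concludes. The appendices contain all proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The ReLU $\rho(u)=\max(u,0)$ acts entrywise, and $\operatorname{sgn}0=0$. The standard normal density and tail function are $\varphi$ and $\mathcal Q$.

## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (Biasless ReLU FNN).** For any depth $K\ge2$ and any layer widths, let
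$$\Phi(x)=W_K\,\rho\big(W_{K-1}\cdots\rho(W_1x)\big)\in\mathbb R,\qquad x\in\mathbb R^d .$$
We write $W=W_1$ and $\Phi(x)=g(Wx)$. The FNN with ReLU and Tanh activation outputs $\tanh\Phi(x)$, so it makes the same decisions.

**Definition 2 (Normalized network).** For $W\neq0$, scalars $v,v_0$, and any continuous function $G$ on the unit sphere, let
$$\Psi(x)=v\,G\big(Wx/\|Wx\|\big)+v_0 .$$
The function $G$ may be any network with continuous activations, including one with biases or skip connections.

### 2.2 System Setup

Let $d\ge2$, and let the waveform $\mu\in\mathbb R^d$ be an unknown unit vector. A uniform label $y\in\{-1,1\}$ is received as
$$x=y\,a\,\mu+z,\qquad a=\sqrt{2\gamma},\qquad z\sim\mathcal N(0,I_d). \tag{1}$$
The label $y$, the noise $z$, and the SNR $\gamma$ are independent. Put
$$s=\mu^\top x,\qquad P=I_d-\mu\mu^\top,\qquad w=W\mu,\qquad V=WP,$$
so that $Wx=ws+Vz$. At every SNR, the optimum detector is $\operatorname{sgn}s$ and its error is $\mathcal Q(\sqrt{2\gamma})$.

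In *Rayleigh training*, $\gamma$ is exponential with some mean $\bar\gamma>0$. Equivalently, $a$ has density $(a/\bar\gamma)e^{-a^2/2\bar\gamma}$ on $(0,\infty)$.

## 3 Problem Formulation

### 3.1 Problems for Locally Optimal Classifiers

If ties are broken by a fair coin, the testing error at SNR $\gamma$ is
$$P_e(\gamma)=\tfrac12-\tfrac12\,\mathbb E\big[y\operatorname{sgn}\Phi(x)\,\big|\,\gamma\big].$$
Let $\bar P_e$ be its average over the training SNR. When the penultimate output is scaled by $c\to\infty$, the hinge loss $\mathbb E[1-y\tanh(c\Phi(x))]$ tends to $2\bar P_e$. Thus $\bar P_e$ is the training objective in the large-norm limit.

**Problem 1.** Find $P_e(\gamma)$ at the local minimizers of $\bar P_e$.

**Problem 2.** Find the testing error at the local minimizers of the hinge loss of a normalized network, at finite scale.

### 3.2 Problem for Classifiers Trained by Noisy SGD

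We train all layers of the FNN in Definition 1. The upper layers are spectrally normalized: $W_k=\Omega_k/\max(1,\|\Omega_k\|_2)$ for $k\ge2$. The parameters are $\theta=(W,\omega)\in\mathbb R^p$, where $\omega=(\Omega_2,\dots,\Omega_K)$. With margin $M$, the two hinge losses are
$$\ell_M(u)=\max(0,M-u)\quad\text{(ReLU FNN)},\qquad \ell_M(u)=M-M\tanh(u/M)\quad\text{(Tanh output)}.$$
The weight decay is $R(\theta)=\frac12\|W\|^2+\frac1{2\beta}\|\omega\|^2$.

The starting point $\theta^{(0)}$ is uniform in the ball of radius $\tau$ around a given $\theta_{\rm in}$. Each step draws $B$ fresh samples $(x_i,y_i)$ and fresh standard Gaussian vectors $\zeta_0,\dots,\zeta_B$, and sets
$$\theta^{(t+1)}=\theta^{(t)}-\eta\Big[\frac1B\sum_{i=1}^B\nabla_\theta\,\ell_M\big(y_i\Phi_\theta(x_i)\big)\Big|_{\theta^{(t)}+\tau\zeta_i}+\nabla R(\theta^{(t)})\Big]+\sqrt{\frac{2\eta}{\beta}}\,\zeta_0 . \tag{2}$$
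These gradients exist almost surely.

**Problem 3.** Bound the testing error after finitely many steps of (2), for every depth and width.

## 4 Testing Performance Limits at Local Minimizers

### 4.1 An Elliptic Equation

Identify $\mu^\perp$ with $\mathbb R^n$, where $n=d-1$. For $b\in\mu^\perp$ and $t>0$, let
$$A_{b,t}=(\mu+b)\mu^\top+tP .$$
Replacing $W$ by $WA_{b,t}$ changes $(w,V)$ to $(w+Vb,\,tV)$. Note that $A_{0,1}=I_d$.

**Lemma 1.** Let $S\sim\mathcal N(0,\sigma^2)$ and $\xi\sim\mathcal N(0,I_n)$ be independent. Let $0\le\alpha<\nu$, and let $f$ be measurable with $|f(u)|\le C(1+\|u\|)^\alpha$. Then
$$U(b,t)=\mathbb E\big[|S|^{\nu-1}f(b+t\xi/|S|)\big]$$
satisfies
$$\sigma^{-2}\Delta_bU+\partial_t^2U+\frac{1-\nu}{t}\,\partial_tU=0 . \tag{3}$$
If $U$ has a local extremum in $\mathbb R^n\times(0,\infty)$, then $f$ is constant almost everywhere (a.e.).

**Lemma 2.** Let $h$ be measurable, bounded on the unit sphere, and positively homogeneous of degree $\alpha\in\{0,1\}$. Under Rayleigh training, $\mathbb E[y\,h(A_{b,t}x)]$ is a positive constant times $U(b,t)$, where
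$$\sigma^2=1+\bar\gamma,\qquad \nu=2+\alpha,\qquad f(u)=h(\mu+u)-h(-\mu-u).$$

*Proof.* Both lemmas are proved in Appendix A.

### 4.2 Performance Limits of Biasless ReLU FNNs

**Theorem 1.**

(a) Consider Rayleigh training and an FNN of any depth and widths. Suppose that $W_1$ locally minimizes $\bar P_e$ with the other layers held fixed. Then one of the following holds simultaneously for all $\gamma>0$:
$$P_e(\gamma)=\mathcal Q(\sqrt{2\gamma}),\qquad P_e(\gamma)=\tfrac14+\tfrac12\mathcal Q(\sqrt{2\gamma}),\qquad P_e(\gamma)=\tfrac12 . \tag{4}$$
In the first case, $\operatorname{sgn}\Phi(x)=\operatorname{sgn}s$ a.e. In the second case, for a.e. $x$, exactly one of $\Phi(x)$ and $\Phi(-x)$ vanishes and the other has the optimum sign.

(b) Let the training SNR be positive, with finite moments of all orders, and not exponential. Then, for $d=2$, there is a three-layer FNN whose first layer locally minimizes $\bar P_e$ and which satisfies none of the alternatives in (4).

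*Proof.* See Appendix B.

**Remark 1.** Part (a) applies in particular to local minimizers over all weights. The three cases are realized by $\rho(s)-\rho(-s)$, by $\rho(s)$, and by a network whose output layer is zero. The second of these examples is the situation in [1] where one class has vanishing penultimate output.

**Remark 2.** Part (b) includes every fixed SNR and every finite mixture of SNRs. It concerns minimality in the first layer only.

### 4.3 Performance Limits of Normalized Networks

**Theorem 2.** Let $\Psi$ be a normalized network with arbitrary $G$.

(a) Under Rayleigh training, suppose that $(W,v_0)$ locally minimizes $\mathbb E[1-y\tanh\Psi(x)]$ with a value below $1$. Then $W=w\mu^\top$ and $\operatorname{sgn}\Psi(x)=\operatorname{sgn}s$ a.e.

(b) In place of (1), let $x\ne0$ have a rotation-invariant distribution. Let $y$ be $\operatorname{sgn}s$, flipped independently with probability $p_f<1/2$. Let $\ell:\mathbb R\to\mathbb R$ be convex and nonincreasing. Suppose that $(W,v,v_0)$ locally minimizes $\mathbb E\,\ell(y\Psi(x))$ with a value below $\ell(0)$. Then the conclusions of (a) hold, and $\Psi$ minimizes this risk over all measurable predictors.

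*Proof.* See Appendix C.

**Remark 3.** The values $1$ and $\ell(0)$ are the risks of the zero predictor. So every local minimizer that beats the zero predictor is Bayes optimal. Part (b) covers both the hinge and the cross-entropy loss.

## 5 Non-Asymptotic Testing Performance Limits

Let $J(\theta)=\mathbb E[y\Phi_\theta(x)]$ denote the correlation under Rayleigh training with mean $\bar\gamma$.

**Theorem 3.** There are absolute constants $C$ and $c_1,\dots,c_4\in\mathbb N$ with the following property. Take any depth and widths, any $\varepsilon\in(0,1)$, and any $\theta_{\rm in}$ with $\|W\|=\delta>0$ and $J(\theta_{\rm in})\ge\delta^2$. Choose an integer
$$Z\ge\max\{2,\ p,\ \bar\gamma,\ 1/\bar\gamma,\ 1/\delta,\ 1/\varepsilon,\ \|\theta_{\rm in}\|\},$$
and set
$$\kappa=Z^{-c_1},\qquad\beta=Z^{c_2},\qquad\tau=Z^{-c_3}/\beta,\qquad B=1/\eta=Z^{c_4},\qquad T=\beta^2/\eta .$$
Let $M\ge C(1+\bar\gamma)\sqrt{\ln Z}$ for the ReLU FNN, or $M\ge Z^C$ for the Tanh output. Run (2) with an exponential training SNR of mean $\bar\gamma$, optionally capped at any $\gamma_0\ge C\bar\gamma\ln Z$. Draw $t$ uniformly from $\{0,\dots,T-1\}$.

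Then, with probability at least $1-\varepsilon$, the network $\Phi$ with parameters $\theta^{(t)}$ satisfies $\|V\|\le\varepsilon\|w\|$, and for one threshold $\kappa'\in\{-\kappa,\kappa\}$,
$$\mathbb P\big(\operatorname{sgn}(\Phi(x)-\kappa')\ne y\,\big|\,\gamma\big)\le\mathcal Q(\sqrt{2\gamma})+\varepsilon\qquad\text{for all }\gamma\in[0,Z]. \tag{5}$$

*Proof.* See Appendix D.

**Remark 4.** Every network with $J\ne0$ meets the hypothesis for any $\delta\le|J|/\|W\|$, after its first layer is rescaled and its output layer is negated if necessary. The small threshold assigns near-zero outputs to one class, which removes the middle case of (4).

Data of one fixed SNR $\gamma_0$ can be given the capped exponential SNR by the augmentation
$$x\mapsto\sqrt\lambda\,x+\sqrt{1-\lambda}\,z',\qquad\lambda=\min(\gamma/\gamma_0,1), \tag{6}$$
where $\gamma$ is a fresh exponential variable and $z'\sim\mathcal N(0,I_d)$. It uses neither $\mu$ nor the labels.

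**Corollary 1.** Let the data have any fixed SNR $\gamma_0>0$. Let every hidden layer have width $2H\ge C'\ln(K/\varepsilon)$, for an absolute constant $C'$. Use He normal initialization, adjusted as in Remark 4, and the augmentation (6). Then (5) holds for some $Z\ge\gamma_0$ with probability at least $1-3\varepsilon$. The numbers of samples and steps are polynomial in $d$, $H$, $2^K$, $1/\varepsilon$, $\gamma_0$, and $1/\gamma_0$.

*Proof.* See Appendix E.

**Remark 5.** Compared with [5], Corollary 1 attains the optimum error itself, at any SNR, with exact ReLUs and a width independent of $d$. On the other hand, [5] treats plain SGD and unknown noise covariance with nearly linear sample size. Our exponents are large and not optimized.

**Remark 6.** Up to rescaling, margin $M$ is unit margin with first-layer weight decay $M$. The assumed margin makes the *loss* nearly linear on most samples. The *network* is not linearized: its first layer collapses to nearly rank one.

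## 6 Conclusions and Research Outlook

An exponentially distributed training SNR gives the error of every biasless ReLU network a maximum principle. This determines the testing error at all local minimizers. It also yields a finite-sample guarantee of optimum detection at any depth and width.

Three questions remain open. The first is whether Theorem 3 holds for small margins. The second is whether it holds for SGD without injected noise. The third is whether some SNR distribution plays the same role for constellations with more than two symbols.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Given $|S|=r$, the vector $t\xi/r$ has density proportional to $(r/t)^ne^{-r^2\|u\|^2/2t^2}$. Integrating against $r^{\nu-1}e^{-r^2/2\sigma^2}$ gives, for a constant $c>0$,
$$U(b,t)=c\int f(u)\,k_t(u-b)\,du,\qquad k_t(u)=\frac{t^\nu}{(t^2+\sigma^2\|u\|^2)^{(n+\nu)/2}} . \tag{7}$$
This is the Poisson kernel of [14]. Direct differentiation shows that $\tilde k=t^{-\nu}k_t$ satisfies
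$$\sigma^{-2}\Delta_u\tilde k+\partial_t^2\tilde k+(1+\nu)t^{-1}\partial_t\tilde k=0 .$$
This is equivalent to (3) for $k_t$. Since $\alpha<\nu$, we may differentiate under the integral, which proves (3).

Equation (3) is elliptic, has analytic coefficients, and has no zeroth-order term. Hence $U$ is real analytic, and the strong maximum principle [19, Thm. 3.5] makes it constant near any local extremum. It is then constant everywhere. Finally, $k_t=t^{-n}k_1(\cdot/t)$ is a multiple of an approximate identity. So, as $t\to0$, $U(\cdot,t)$ converges locally in $L^1$ to a positive multiple of $f$. ∎

*Lemma 2.* The formula for the Rayleigh density is odd in $a$. Therefore, for every $h$ of at most linear growth,
$$\mathbb E[y\,h(x)]=\frac1{2\bar\gamma}\int_{\mathbb R}a\,e^{-a^2/2\bar\gamma}\,\mathbb E\,h(a\mu+z)\,da=\sqrt{\frac{\pi}{2\bar\gamma}}\;\mathbb E\big[\tilde a\,h(\tilde a\mu+z)\big],$$
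where $\tilde a\sim\mathcal N(0,\bar\gamma)$. Put $S=\tilde a+\mu^\top z$ and $\xi=Pz$. Since $\mathbb E[\tilde a\mid S,\xi]=\bar\gamma S/\sigma^2$, the right side is a positive constant times $\mathbb E[S\,h(S\mu+\xi)]$.

Apply this to $h\circ A_{b,t}$. Homogeneity and the symmetry of $S$ and $\xi$ give
$$\mathbb E\big[S\,h(S(\mu+b)+t\xi)\big]=\tfrac12\,\mathbb E\big[|S|^{1+\alpha}f(b+t\xi/|S|)\big].\qquad∎$$

## Appendix B: Proof of Theorem 1

**Part (a).** Apply Lemma 2 to $h=\operatorname{sgn}\Phi$. The function $U$ has a local maximum at $(0,1)$, so $f$ is constant a.e. By homogeneity, for some integer $j\in[-2,2]$,
$$\operatorname{sgn}\Phi(x)-\operatorname{sgn}\Phi(-x)=j\operatorname{sgn}s\quad\text{a.e.} \tag{8}$$
The pairs $(x,y)$ and $(-x,-y)$ have the same distribution. Hence, at every SNR,
$$P_e(\gamma)=\tfrac12-\tfrac j2\big(\tfrac12-\mathcal Q(a)\big).$$
Replace $W$ by $WO$, where $O$ rotates $\mu$ through a small angle $\phi$. This replaces $a$ by $a\cos\phi$ in the last formula, which strictly lowers the error if $j<0$. So $j\in\{2,1,0\}$, which gives (4). The descriptions of the first two cases follow from (8).

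**Part (b).** Use coordinates $x=(s,\xi)$ and put $u=\xi/s$. Define
$$q(s)=\tfrac12\mathbb E[\varphi(s-a)-\varphi(s+a)],\qquad\psi(u)=\int_0^\infty s\,q(s)\,\varphi(us)\,ds .$$
Then $q>0$ on $(0,\infty)$, $q'(0)>0$, and $|q(s)|\le|s|$. The function $\psi$ is smooth, even, positive, and analytic on $(0,\infty)$, and $\psi''(0)<0$. Substituting $s=r/u$ and using dominated convergence gives, with $C_q=q'(0)/2$,
$$\psi(u)\sim C_qu^{-3},\qquad\psi'(u)\sim-3C_qu^{-4}\qquad(u\to\infty). \tag{9}$$

For bounded $f$ vanishing outside $(-1,1)$, let $h_f(x)=f(\xi/s)\mathbb 1\{s>0\}$. For $A\in SL_2(\mathbb R)$ near $I$,
$$J_f(A):=\mathbb E[y\,h_f(Ax)]=\int f(m_A(u))\,\psi(u)\,du,$$
where $m_A$ is the Möbius map that $A$ induces on $u$.

*Step 1: derivatives at $I$.* One-parameter subgroups of $SL_2(\mathbb R)$ act through the vector fields $\sum_{i=0}^2r_iD_i$, where $D_i=u^i\partial_u$. Let $f$ be smooth, even, and compactly supported in $(-1,1)$. Write $\langle f\rangle=\int f\psi$ and $H_i=\langle D_i^2f\rangle$. By parity and the identity $D_0D_2+D_2D_0=2D_1^2$, the first and second derivatives of $J_f$ at $I$ are
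$$r_1\langle D_1f\rangle\qquad\text{and}\qquad r_0^2H_0+(r_1^2+2r_0r_2)H_1+r_2^2H_2 .$$

*Step 2: some such $f$ has $\langle f\rangle>0$, zero first derivative, and negative definite second derivative.* Suppose not. Consider the vectors $(J,H_0,H_1,H_2)$ for which $J>0$ and the quadratic form above is negative definite. They form a nonempty open convex cone. By assumption, it is disjoint from the subspace
$$\{(\langle f\rangle,H_0,H_1,H_2):\langle D_1f\rangle=0\}.$$
So some nonzero functional $-cJ+\sum_i\alpha_iH_i$ vanishes on the subspace and is nonpositive on the cone. The closure of the cone contains $(1,0,0,0)$ and $(0,0,0,-1)$, so $c\ge0$ and $\alpha_2\ge0$.

As a functional of $f$, it equals $\alpha_3\langle D_1f\rangle$ for some $\alpha_3$. Integration by parts gives
$$\alpha_0\psi''+\alpha_1\big(u(u\psi)'\big)'+\alpha_2\big(u^2(u^2\psi)'\big)'+\alpha_3(u\psi)'=c\,\psi \tag{10}$$
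on $(0,1)$, and hence on $(0,\infty)$ by analyticity. Integrating over $(0,\infty)$ and using (9) yields
$$-\alpha_2C_q=c\int_0^\infty\psi .$$
Therefore $\alpha_2=c=0$, and so $(\alpha_0,\alpha_1)\ne(0,0)$.

Integrating (10) from $0$ to $u$ now gives $(\alpha_0+\alpha_1u^2)\psi'+(\alpha_1+\alpha_3)u\psi=0$. Letting $u\to\infty$ shows that $\alpha_1+\alpha_3=3\alpha_1$. If $\alpha_1=0$, then $\psi$ would be constant, contrary to (9). Hence
$$(\lambda+u^2)\psi'=-3u\psi,\qquad\lambda=\alpha_0/\alpha_1 .$$
Differentiating at $0$ shows that $\lambda>0$. Thus $\psi\propto(\lambda+u^2)^{-3/2}$, and uniqueness of the Laplace transform gives $q(s)\propto se^{-\lambda s^2/2}$. Taking sine transforms,
$$\mathbb E\sin(ka)\propto k\,e^{-(1/\lambda-1)k^2/2}.$$
Boundedness forces $1/\lambda>1$, and the right side is then proportional to the sine transform of a Rayleigh distribution. The sine transform determines a finite measure on $(0,\infty)$. So $\gamma$ is exponential, a contradiction.

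*Step 3: realization by a network.* Scale the function $f$ from Step 2 so that $|f|\le1$ and $0<\langle f\rangle<\frac12-\mathbb E\,\mathcal Q(a)$. Partition $(-1,1)$ into short intervals. On each, replace $f$ by a $\pm1$-valued step function with the same integral, and call the result $\tilde f$.

After a change of variables, $J_f(A)$ is the integral of $f$ against a kernel that is continuous in $(A,u)$. Hence $J_{\tilde f}\to J_f$ uniformly near $I$ as the mesh tends to zero. Since $I$ is a strict local maximizer of $J_f$, a fine enough mesh gives a local maximizer $A_*$ of $J_{\tilde f}$ with
$$0<J_{\tilde f}(A_*)<\tfrac12-\mathbb E\,\mathcal Q(a).$$

Choose a piecewise linear function $\sum_ie_i\,\rho(u-u_i)$ on $[-1,1]$ that vanishes at $\pm1$ and has sign $\tilde f$ a.e. With $h_1=\rho(s+\xi)$ and $h_2=\rho(s-\xi)$, put
$$\Phi=\sum_ie_i\,\rho\big(h_1-h_2-u_i(h_1+h_2)\big).$$
Then $\operatorname{sgn}\Phi=h_{\tilde f}$ a.e. The first layer $W$ is an invertible $2\times2$ matrix. So every matrix near $WA_*$ is a positive multiple of $WA$ for some $A\in SL_2(\mathbb R)$ near $A_*$. Hence $WA_*$ locally minimizes $\bar P_e=\frac12-\frac12J_{\tilde f}$. Its value lies strictly between the averages of the last two alternatives in (4). ∎

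## Appendix C: Proof of Theorem 2

**Part (a).** Lemmas 1 and 2 with $h=\tanh\Psi$ give
$$\tanh\Psi(x)-\tanh\Psi(-x)=c\operatorname{sgn}s\quad\text{a.e.}$$
Here $c>0$, because the risk is below $1$. If $V\ne0$, choose $x_0\perp\mu$ with $Wx_0\ne0$. Near $x_0$ the left side is continuous and the right side jumps, which is impossible. So $V=0$.

It follows that $\Psi(x)=\Psi(\pm\mu)$ for $\pm s>0$, and that $\Psi(\mu)>\Psi(-\mu)$. Stationarity in $v_0$ gives $\tanh'\Psi(\mu)=\tanh'\Psi(-\mu)$. Hence $\Psi(\mu)=-\Psi(-\mu)>0$.

**Part (b).** Only the direction of $x$ matters, so we may take $x\sim\mathcal N(0,I_d)$. Put $\bar\ell(u)=(1-p_f)\ell(u)+p_f\ell(-u)$. The risk at $WA_{b,t}$ is $\frac12U(b,t)$, with $\nu=\sigma=1$ and
$$f(u)=\bar\ell(\Psi(\mu+u))+\bar\ell(-\Psi(-\mu-u)).$$
Let $\mathcal R<\ell(0)$ be the risk at the minimizer. By Lemma 1,
$$\bar\ell(\Psi(x))+\bar\ell(-\Psi(-x))=2\mathcal R\quad\text{for a.e. }x\text{ with }s>0 .$$
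If $V\ne0$, this identity extends by continuity to $x_0$ and $-x_0$, with $x_0$ as in part (a). Adding the two identities and using $\bar\ell(u)+\bar\ell(-u)\ge2\ell(0)$ gives $\mathcal R\ge\ell(0)$. Hence $V=0$.

Now $2\mathcal R=\bar\ell(\Psi(\mu))+\bar\ell(-\Psi(-\mu))$, and the same inequality shows that $\Psi(\mu)\ne\Psi(-\mu)$. So $(v,v_0)\mapsto(\Psi(\mu),\Psi(-\mu))$ is a linear bijection. By convexity, both $\Psi(\mu)$ and $-\Psi(-\mu)$ minimize $\bar\ell$, which proves global optimality. Both are positive, because $\bar\ell(u)\ge\ell(0)$ for $u\le0$. ∎

## Appendix D: Proof of Theorem 3

We write $X\lesssim Y$ if $X\le Z^{c}Y$ for an absolute constant $c$ that does not depend on $c_1,c_2,c_4$, or $C$. The constants are chosen sufficiently large in the order $c_3,c_1,c_2,C,c_4$.

### D.1 Reduction to the Correlation

Let $D=\sqrt{1+2\bar\gamma}$. With or without the cap, $\mathbb E\|Ax\|^2\le D^2\|A\|^2$ for every matrix $A$. Spectral normalization is $2$-Lipschitz in the spectral norm, so
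$$|g_\omega(u)-g_{\omega'}(u')|\le\|u-u'\|+2\sqrt K\,\|u\|\,\|\omega-\omega'\| . \tag{11}$$
In particular $J\le D\|W\|$, and so $\delta\le D$. Define
$$L(\theta)=\mathbb E\,\ell_M\big(y\Phi_{\theta+\tau\zeta}(x)\big)-M,\qquad\hat F=L+R,\qquad F=-J+R,$$
where $L$ is computed under the training distribution. The bracket in (2) is an unbiased estimate of $\nabla\hat F$.

On $\{\|W\|\le6D\}$, the difference $\hat F-F$ has three sources.

- Smoothing contributes $\lesssim\tau$, by (11).
- The cap contributes at most $6D\,\mathbb E\rho(a-\sqrt{2\gamma_0})\lesssim e^{-\gamma_0/\bar\gamma}$.
- The gap $|\ell_M(u)-M+u|$ equals $\rho(u-M)$ for the ReLU FNN and is at most $u^2/M$ for the Tanh output. Moreover $|\Phi(x)|\le\|Wx\|$, which has sub-Gaussian norm $O(D^2)$. So the gap contributes $\lesssim e^{-cM^2/D^4}$ or $\lesssim1/M$, respectively.

The choices of $\tau$, $\gamma_0$, and $M$ therefore give
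$$|\hat F-F|\le1/\beta\quad\text{on }\{\|W\|\le6D\}. \tag{12}$$
Everywhere, $L$ is smooth, is $D$-Lipschitz in $W$, and is at least $-D\|W\|-1$. Hence
$$\hat F\ge\tfrac14\|W\|^2+\tfrac1{2\beta}\|\omega\|^2-D^2-1 . \tag{13}$$

### D.2 Two Weighted Inequalities

Let $\Lambda=\max\{\Phi(-\mu),-\Phi(\mu),0\}$. This measures outputs of the wrong sign on the noiseless inputs.

**Lemma 3.** Fix $\omega$. Let $u(W)$ be Lipschitz and supported in $\{\|W\|\le6D\}$, and put $\mathcal E=\int(u^2+\|\nabla u\|^2)e^{-\beta F}dW$. Then
$$\int\|V\|^2u^2e^{-\beta F}dW\lesssim\beta^{-1}\mathcal E,\qquad\int\Lambda^2u^2e^{-\beta F}dW\lesssim\beta^{-1/2}\mathcal E .$$

*Proof of the first inequality.* Let $e_1,\dots,e_n$ be an orthonormal basis of $\mu^\perp$. Consider the vector fields
$$X_0(W)=WP,\qquad X_j(W)=We_j\mu^\top\quad(1\le j\le n).$$
Their flows are $r\mapsto WA_{0,e^r}$ and $r\mapsto WA_{re_j,1}$. The divergence of $X_0$ is a constant $d_0\in[0,p]$, and the other fields have divergence zero. By (7), each $X_jJ$ is Lipschitz in $W$.

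Lemmas 1 and 2 with $h=\Phi$ and $\nu=3$ show that the operator $\sigma^{-2}\sum_{j\ge1}X_j^2+X_0^2-3X_0$ annihilates $J$. Applied to $R$, it gives $(\sigma^{-2}+2-3)\|V\|^2$. Hence
$$\sigma^{-2}\sum_{j\ge1}X_j^2F+X_0^2F=3X_0F-\frac{\bar\gamma}{1+\bar\gamma}\|V\|^2 . \tag{14}$$

For each of these fields $X$, expand $\int(Xu-\frac\beta2u\,XF)^2e^{-\beta F}\ge0$ and integrate the cross term by parts. This gives
$$\int(Xu)^2e^{-\beta F}\ge\int\Big[\frac{\beta^2}4(XF)^2-\frac\beta2\big(X^2F+\operatorname{div}X\cdot XF\big)\Big]u^2e^{-\beta F}.$$
Add these inequalities with weight $1$ for $X_0$ and weight $\sigma^{-2}$ for the others. The left side is at most $\int\|V\|^2\|\nabla u\|^2e^{-\beta F}\lesssim\mathcal E$. By (14), the combined bracket on the right is at least
$$\frac{\beta^2}4(X_0F)^2-\frac\beta2(d_0+3)X_0F+\frac{\beta\bar\gamma\|V\|^2}{2(1+\bar\gamma)}\ \ge\ \frac{\beta\bar\gamma\|V\|^2}{2(1+\bar\gamma)}-\frac{(d_0+3)^2}4 .$$
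This proves the first inequality.

*Proof of the second inequality.* Write $w=w^++w^-$, where $w^+=\rho(w)$. Consider the Lipschitz vector field $Y(W)=w^-\mu^\top$, whose divergence lies in $[0,p]$. Put $m=\Phi(-\mu)$. Since $m$ is a $1$-homogeneous function of $w^-$ alone, $Ym=m$.

By Fubini's theorem, for a.e. $W$ the function $g$ is differentiable at $Wx$ for a.e. $x$. For such $W$,
$$YJ=\mathbb E\big[y\,s\,\nabla g(Wx)^\top w^-\big].$$
We have $\|\nabla g\|\le1$, and $\partial_ig(Wx)=0$ whenever $(Wx)_i<0$. If $w_is<0$ and $(Wx)_i\ge0$, then $|w_is|\le|(Vz)_i|$. Therefore
$$|s\nabla g^\top w^-|\le\|Vz\|\quad(s>0),\qquad|s\nabla g^\top w^+|\le\|Vz\|\quad(s<0).$$
For $s<0$, we also use Euler's identity $g(Wx)=\nabla g^\top(ws+Vz)$ and the bound $|g(Wx)-m|s||\le\|Vz\|$. For either sign of $s$, we obtain
$$\big|s\nabla g^\top w^--m\,\rho(-s)\big|\le3\|Vz\| .$$
Since $\mathbb E[y\rho(-s)]=-\frac12\mathbb Ea$ and $YR\ge0$, it follows that
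$$YF\ge\tfrac12m\,\mathbb Ea-3\|V\| .$$
Integration by parts gives
$$\beta\int\rho(m)\,u^2\,YF\,e^{-\beta F}=\int\rho(m)\big[(1+\operatorname{div}Y)u^2+2u\,Yu\big]e^{-\beta F}\lesssim\mathcal E .$$
We have $\mathbb Ea=\sqrt{\pi\bar\gamma/2}$ and $|m|\le6D$. Combining the last two displays,
$$\int\rho(m)^2u^2e^{-\beta F}\lesssim\beta^{-1}\mathcal E+\int\|V\|u^2e^{-\beta F}\lesssim\beta^{-1/2}\mathcal E .$$
The last step uses the Cauchy–Schwarz inequality and the first part of the lemma. Replacing $(\mu,y,\Phi)$ by $(-\mu,-y,-\Phi)$ gives the same bound for $\rho(-\Phi(\mu))$. ∎

### D.3 The Continuous-Time Process

Start the diffusion
$$d\theta_r=-\nabla\hat F(\theta_r)\,dr+\sqrt{2/\beta}\,d\mathsf B_r$$
at $\theta^{(0)}$, where $\mathsf B$ is a standard Brownian motion. Its drift is smooth and has linear growth. It is reversible with respect to the probability measure $\pi\propto e^{-\beta\hat F}$.

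Let $f_r$ be the density of $\theta_r$ with respect to $\pi$. It is smooth and positive for $r>0$. We use two standard facts, the contraction of the supremum norm and the dissipation of entropy [20]:
$$\sup f_r\le\sup f_0,\qquad\frac4\beta\int_0^\infty\!\!\int\|\nabla\sqrt{f_r}\|^2\,d\pi\,dr\le\int f_0\ln f_0\,d\pi . \tag{15}$$

*The correlation stays positive.* We have $F(\theta_{\rm in})\le-\delta^2/2+Z^2/\beta$. By (11) and (12), $\hat F\le-3\delta^2/8$ on the initial ball. That ball has volume $\upsilon\ge(\tau/\sqrt p)^p$. Put $\Gamma=\ln(\upsilon^{-1}\int e^{-\hat F})$. By (13), $\Gamma\lesssim\ln\beta$.

By (15), the Lebesgue density of $\theta_r$ is at most $\upsilon^{-1}e^{-\beta(\hat F+3\delta^2/8)}$. Writing $e^{-\beta\hat F}=e^{-(\beta-1)\hat F}e^{-\hat F}$, we get
$$\mathbb P\big(\hat F(\theta_r)>-\delta^2/4\big)\le e^{\Gamma-\beta\delta^2/8}. \tag{16}$$

*The first layer stays bounded.* Its drift is $-W$ plus a term of norm at most $D$. By variation of constants, $\|W_r\|\le2D+\|O_r\|$, where $O_r$ is an Ornstein–Uhlenbeck process with $\mathbb E\|O_r\|^2\le p/\beta$. So
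$$\mathbb P(\|W_r\|>3D)\le p/\beta . \tag{17}$$

*The quantities $\|V\|$ and $\Lambda$ become small.* By (13), $\ln\sup f_0\le\Gamma+\beta(D^2+1)\lesssim\beta$. Take $r$ uniform on $[0,\beta^2]$. Then (15) gives
$$\mathbb E_r\int\|\nabla\sqrt{f_r}\|^2d\pi\lesssim1 .$$
Let $\chi(W)\in[0,1]$ be a $1$-Lipschitz cutoff that equals $1$ for $\|W\|\le3D$ and $0$ for $\|W\|\ge6D$. Apply Lemma 3 to $u=\chi\sqrt{f_r}$. By (12), replacing $F$ by $\hat F$ changes each integral by a factor of at most $e$. Integrating over $\omega$ and averaging over $r$ gives
$$\mathbb E\big[(\|V\|+\Lambda)^2\,\mathbb 1\{\|W\|\le3D\}\big]\lesssim\beta^{-1/2}.$$

Combine this with Markov's inequality, (12), (16), (17), and $J\ge-F$. For large $c_2$, with probability at least $1-\varepsilon/2$, the point $\theta_r$ satisfies
$$\|W\|\le3D,\qquad J\ge\delta^2/5,\qquad\|V\|+\Lambda\le\beta^{-1/8}. \tag{18}$$

### D.4 Discretization

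Let $\hat G_t$ be the bracket in (2). Interpolate the iterates by a process $\bar\theta_r$ with the constant drift $-\hat G_t$ on $[t\eta,(t+1)\eta)$ and noise $\sqrt{2/\beta}\,d\mathsf B_r$. Apply Girsanov's theorem conditionally on the minibatches and their perturbations, and then use convexity of relative entropy, as in [17]. The relative entropy of the law of $\bar\theta$ on $[0,\beta^2]$ with respect to that of the diffusion is at most
$$\frac\beta4\int_0^{\beta^2}\mathbb E\big\|\hat G_{\lfloor r/\eta\rfloor}-\nabla\hat F(\bar\theta_r)\big\|^2dr . \tag{19}$$

By (11), the $W$-part of a sample gradient has norm at most $\|x\|$. Its $\omega$-part has norm at most $2\sqrt K(\|W\|+\tau\|\zeta\|)\|x\|$. Summing the updates, first for $W$ and then for $\omega$, bounds the fourth moments of $\bar\theta_r$ and $\hat G_t$ by $(Z\beta)^{O(1)}$. Consequently:

- The conditional variance of $\hat G_t$ has mean at most $(Z\beta)^{O(1)}/B$.
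- We have $\mathbb E\|\bar\theta_r-\theta^{(\lfloor r/\eta\rfloor)}\|^4\le(Z\beta)^{O(1)}\eta^2$.

Gaussian smoothing also gives $\|\nabla^2\hat F\|_2\lesssim(1+\|W\|)/\tau$. Hence (19) is at most $(Z\beta)^{O(1)}(1/B+\eta)$.

For large $c_4$, Pinsker's inequality transfers (18) to $\bar\theta_r$ at a cost of $\varepsilon/4$ in probability. On $\{\|W\|\le4D\}$, the functions $J$, $\|V\|$, and $\Lambda$ have Lipschitz constants $\lesssim1$. So Markov's inequality lets us pass from $\bar\theta_r$ to $\theta^{(\lfloor r/\eta\rfloor)}$ at a further cost of $\varepsilon/4$. The index $\lfloor r/\eta\rfloor$ is uniform on $\{0,\dots,T-1\}$. Thus, with probability at least $1-\varepsilon$, the selected iterate satisfies
$$J\ge\delta^2/6,\qquad\|V\|+\Lambda\le\varepsilon_1:=2\beta^{-1/8}. \tag{20}$$

### D.5 The Testing Error

Assume (20). Since $g$ is $1$-Lipschitz and positively homogeneous,
$$\big|\Phi(x)-\Phi(\mu)\rho(s)-\Phi(-\mu)\rho(-s)\big|\le\|Vz\| . \tag{21}$$
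Therefore $J\le\frac12\mathbb Ea\,(\Phi(\mu)-\Phi(-\mu))+\varepsilon_1$. Put $\Delta=\delta^2/(12D)$. Since $\mathbb Ea\le D$, a large $c_2$ gives
$$\Phi(\mu)-\Phi(-\mu)\ge2\Delta .$$
In particular $\|w\|\ge\Delta$, and so $\|V\|\le\varepsilon\|w\|$ for large $c_2$.

Suppose that $\Phi(\mu)\ge\Delta$, and take $\kappa'=\kappa$. By (20), $\Phi(-\mu)\le\varepsilon_1$. By (21), $\operatorname{sgn}(\Phi(x)-\kappa)=\operatorname{sgn}s$ unless
$$0\le s\le2\kappa/\Delta\qquad\text{or}\qquad\varepsilon_1|s|+\|Vz\|\ge\kappa .$$
At any SNR $\gamma\le Z$, the density of $s$ is at most $1/2$, and $\mathbb E|s|\le\sqrt{2Z}+1$. So these two events have total probability at most
$$\frac\kappa\Delta+\frac{\varepsilon_1(\sqrt{2Z}+2)}\kappa .$$
This is at most $\varepsilon$ once $c_1$ and then $c_2$ are large, which proves (5). In the remaining case $\Phi(-\mu)\le-\Delta$, the same argument applies with $\kappa'=-\kappa$. ∎

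## Appendix E: Proof of Corollary 1

The augmentation (6) produces the model (1) at SNR $\min(\gamma,\gamma_0)$. It therefore suffices to bound $|J|/\|W\|$ from below at initialization. This ratio does not depend on the scale of $W$, so we may give every layer independent $\mathcal N(0,1/H)$ entries.

Let $h_k$ be the output of layer $k$ when spectral normalization is omitted, with $h_0=x$. Put $m_k=\mathbb E[y\,h_k]$ under Rayleigh training, so that $\|m_0\|=\sqrt{\pi\bar\gamma/2}$. The entry of $m_k$ that belongs to a weight row $r$ is
$$\tfrac12\,r^\top m_{k-1}+\tfrac12\,\mathbb E\big[y\,|r^\top h_{k-1}|\big].$$
The first term is odd in $r$ and the second is even. So, for at least one of $\pm r$, the entry has magnitude at least $\frac12|r^\top m_{k-1}|$.

Given the earlier layers, the entries are independent. By the symmetry of $r$, each has magnitude at least $0.3\|m_{k-1}\|/\sqrt H$ with probability at least $1/4$. By Hoeffding's inequality, at least $H/4$ entries are this large, except with probability $e^{-H/16}$. In that case $\|m_k\|\ge0.15\|m_{k-1}\|$.

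Given the hidden layers, the unnormalized correlation is $\mathcal N(0,\|m_{K-1}\|^2/H)$. Its magnitude is at least $\varepsilon\|m_{K-1}\|/\sqrt H$ with probability at least $1-\varepsilon$. Standard Gaussian norm bounds give $\|W\|=O(\sqrt d)$ and $\|\Omega_k\|_2=O(1)$ for all $k$, except with probability $O(Ke^{-cH})$. Hence, with probability at least $1-2\varepsilon$,
$$\frac{|J|}{\|W\|}\ge\delta:=c^K\varepsilon\sqrt{\frac{\bar\gamma}{dH}},\qquad\|\omega\|=O(\sqrt{KH}),$$
for an absolute constant $c>0$.

Take $\bar\gamma=\gamma_0/(C\ln Z)$. Since $\ln Z\le\sqrt Z$, the conditions of Theorem 3 hold for some $Z\ge\gamma_0$ that is polynomial in the stated quantities. ∎
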